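# When a Response Space Outperforms Full Gradient Descent, and by How Much

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Zhou rank subspaces by how accurately they forecast gradient descent. We score subspaces by the loss decrease they achieve at the same anchor, step size and horizon. On a convex loss with $\Lambda$-Lipschitz gradient and step $\eta\le1/\Lambda$, no sequence of subspaces obtains more than $4/3$ times the decrease of full gradient descent. The leading historical line approaches this constant in a family of planar examples with growing horizon. On a quadratic loss whose Hessian is at most $I/\eta$, the best fixed subspace can always be taken to be a line. For fixed windows and small steps, we find the exact leading coefficient of the best gain and its sharp trade-off with forecast error.

## Table of Contents

01 Subspace Training and Practical Utility

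02 Forecast Error vs. Loss Decrease

03 Descent and Curvature Geometry

04 Extremal Examples

05 Concluding Remarks

## 01 Subspace Training and Practical Utility

### From parameter forecasts to loss decrease

1. **Low-dimensional training.** Recent updates often concentrate in a few directions. This suggests continuing training inside a small response space.

2. **What forecasting requires.** Wu and Zhou (2026) study fixed windows as $\eta\to0$. When the trajectory turns, every fixed line has relative forecast error of order at least $\eta$, while a suitable plane achieves $O(\eta^2)$.

3. **The challenge: utility.** Their analysis measures restriction as a cost and leaves its practical value open. A restricted run can, however, end at a lower loss than the run it approximates.

4. **This work: forecast error vs. loss decrease.** We determine how large this advantage can be, which spaces obtain it, and how much forecast accuracy it costs.

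**Problem Statement:** With everything else matched, how far can the choice of response space improve the loss?

### Related work: three lines of research

**Training subspaces.** *Li et al. (2023); Song, Ahn & Yun (2025); Wu & Zhou (2026).* Experiments show that training can remain effective after projection. The theory of Wu and Zhou concerns parameter error. We adopt their protocol and add a second score.

**Spectral models of descent.** *Golub & Meurant (2010); Ali, Kolter & Tibshirani (2019).* Gauss quadrature gives one-sided bounds for Krylov spaces. The constant $1.2984\ldots$ found below also occurs when gradient flow is compared with ridge regression. Here it arises from optimizing over all subspaces.

**Comparison with a reference point.** *Drori & Teboulle (2014); Taylor, Hendrickx & Glineur (2017); Paik et al. (2025).* The basic inequality of Paik et al. bounds the excess loss over any point $z$, after $N$ steps from the origin, by $\|z\|^2/(2\eta N)$. Together with the descent lemma, it yields the factor $4/(2-\eta\Lambda)$ for our convex problem, which lies between $2$ and $4$. Performance estimation gives the sharper leading denominator $4\eta N$ when $z$ is a minimizer. Lemma 2 is a form of that estimate for arbitrary $z$. The method of combining interpolation inequalities also comes from that literature.

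### Research gap and contributions

To our knowledge, the largest advantage of a restricted run over the full run on the same loss has not been determined.

**Local trade-off.** For fixed windows as $\eta\to0$, the best relative gain has order $\eta^2$, and historical tail energy determines its leading term. A space with second-order forecast accuracy obtains at most a vanishing fraction of it.

**Line optimality.** On a quadratic with Hessian at most $I/\eta$, every fixed space is matched or beaten by a line inside it. This holds at every horizon, without convexity.

**The $4/3$ limit.** On smooth convex losses with $\eta\le1/\Lambda$, even adaptively changing spaces multiply the decrease by at most $4/3$. No smaller constant works for all horizons.

## 02 Forecast Error vs. Loss Decrease

**Problem Setup and Methods:** Which runs are compared, and how are they scored?

### Four trajectories, two scores

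Run $P$ gradient steps of size $\eta$ on a fixed loss $L$, from $\theta_0$ to the anchor $\theta_a=\theta_P$. Let $U$ have columns $u_j=\theta_j-\theta_{j-1}$ and largest singular value $\sigma_1$. The historical tail energy is $M=1-\sigma_1^2/\|U\|_F^2$.

Write $g_a\neq0$ and $H_a$ for the gradient and Hessian at the anchor. The centered loss and its local model are

$$f(z)=L(\theta_a+z)-L(\theta_a),\qquad f_a(z)=\langle g_a,z\rangle+\tfrac12\langle z,H_az\rangle .$$

For $\varphi\in\{f,f_a\}$ and the orthogonal projector $\Pi$ onto a response space, consider

$$y_{h+1}=y_h-\eta\Pi\nabla\varphi(y_h),\qquad y_0=0 .$$

| Loss | No restriction | Response space $\Pi$ |
|---|---|---|
| $f$ | TRUE, written $\Delta_h$ | Projected training |
| $f_a$ | LocalFull, written $z_h$ | Restricted, written $\hat z_h$ |

The decrease at horizon $H$ is $W(\varphi,\Pi)=-\varphi(y_H)$. The **forecast error** and the **gain** are

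$$E=\frac1H\sum_{h=1}^H\frac{\|y_h-\Delta_h\|}{\|\Delta_h\|},\qquad \Gamma=\frac{W(\varphi,\Pi)}{W(\varphi,I)}-1 .$$

Thus $\Gamma$ compares two runs in the same row of the table. It is positive when restriction helps.

As in Wu and Zhou, K1 is the gradient line, K2 is $\operatorname{span}\{g_a,H_ag_a\}$, and HistSVD1 is the leading left singular direction of $U$.

### The results cover three regimes

| Regime | Assumptions |
|---|---|
| Local | Fixed dimension and fixed $P,H\ge2$; Hessian Lipschitz near $\theta_0$; $g_0\ne0$; $\beta_0>0$; $\eta\to0$ |
| Quadratic | $\varphi=f_a$; $\eta H_a\preceq I$; any dimension and any $H\ge1$ |
| Convex | $f$ convex on $\mathbb R^d$ with $\Lambda$-Lipschitz gradient; $\eta\le1/\Lambda$; any $d$ and any $H\ge1$ |

Here

$$G=\|g_a\|,\qquad q=-g_a/G,\qquad r=(I-qq^\top)H_aq,\qquad \beta_a=\|r\|.$$

The quantities $g_0$ and $\beta_0$ are defined in the same way at $\theta_0$. In the local regime, $\beta_a=\beta_0+O(\eta)$.

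Put $C_n=(n^2-1)/12$. The only result we import from Wu and Zhou is their local expansion

$$M=C_P\beta_0^2\eta^2+O(\eta^3).\tag{1}$$

### The local decrease is a sum of moments

Let $X=I-\eta H_a$, let $X_\Pi$ be $\Pi X\Pi$ acting on the response space, and put

$$\psi(x)=1+x+\dots+x^{2H-1}.$$

The projected gradient at step $h$ of Restricted is $p_h=X_\Pi^h\Pi g_a$. That step lowers $f_a$ by $\frac\eta2\langle p_h,(I+X_\Pi)p_h\rangle$. Summing gives

$$W(f_a,\Pi)=\frac\eta2\langle\Pi g_a,\psi(X_\Pi)\Pi g_a\rangle .\tag{2}$$

For the line through a unit vector $v$, this becomes

$$W(f_a,vv^\top)=\frac\eta2\langle g_a,v\rangle^2\,\psi(\langle v,Xv\rangle).\tag{3}$$

## 03 Descent and Curvature Geometry

**Theoretical Results:** Which spaces gain, and what limits the gain?

### A leading-order gain requires a first-order forecast error

**Theorem 1 (exact local gain and trade-off).** In the local regime, the following hold for both $\varphi=f$ and $\varphi=f_a$.

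(a) Over fixed response spaces of all dimensions,

$$\max_\Pi\Gamma=\frac{4H^2-1}{12}\beta_0^2\eta^2+O(\eta^3)=\frac{4H^2-1}{P^2-1}\,M+O(M^{3/2}).$$

The line through $u_P+(H+\frac12)(u_P-u_{P-1})$ attains this value up to $O(\eta^3)$.

(b) Uniformly in $\Pi$,

$$\Gamma\le\kappa_HE^2+O(\eta^3),\qquad \kappa_H=\frac{4(4H^2-1)}{(11H-7)(H-1)} .$$

Equality holds, up to $O(\eta^3)$, for a line with $E=\Theta(\eta)$.

The capture conditions of Wu and Zhou are equivalent to $E=O(\eta^2)$. By (b), they force $\Gamma\le O(\eta^3)$.

**For $H=24$,** the limiting coefficients are as follows. The gains are rounded.

| Space | $E/(\beta_0\eta)$ | $\Gamma/(\beta_0\eta)^2$ |
|---|---|---|
| K1 | $5.75$ | $-360.3$ |
| A best forecasting line | $3$ | $-123.1$ |
| K2 | $0$ | $0$ |
| The line in (a) | $17.75$ | $+191.9$ |

### Proof: both scores depend on two omitted vectors

Set $n=(I-\Pi)q$ and $b=(I-\Pi)r$. All remainders below are uniform in $\Pi$.

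**Step 1: gain on the local model.** Since $H_aq-r$ is parallel to $q$,

$$\begin{aligned}
\|\Pi q\|^2&=1-\|n\|^2,\\
\langle\Pi q,H_a\Pi q\rangle&=\langle q,H_aq\rangle-2\langle n,b\rangle+O(\|n\|^2),\\
\|\Pi H_a\Pi q\|^2&=\|H_aq\|^2-\|b\|^2+O(\|n\|).
\end{aligned}$$

Expand $X_\Pi^j$ and $X^j$ to second order, and use $2\eta^2\|n\|\le\eta\|n\|^2+\eta^3$. This gives

$$\langle\Pi q,X_\Pi^j\Pi q\rangle-\langle q,X^jq\rangle
=-\|n\|^2+2j\eta\langle n,b\rangle-\binom j2\eta^2\|b\|^2+O(\eta\|n\|^2+\eta^3).$$

Over $0\le j<2H$, the mean of $2j$ is $2H-1$, and the mean of $\binom j2$ is $(2H-1)(H-1)/3$. Also, $W(f_a,I)=\eta HG^2(1+O(\eta))$. Substituting in (2) and completing the square yields

$$\Gamma=C_{2H}\eta^2\|b\|^2-\bigl\|n-(H-\tfrac12)\eta b\bigr\|^2+O(\eta\|n\|^2+\eta^3).\tag{4}$$

**Step 2: gain on the true loss.** The remainder $R=f-f_a$ satisfies $\nabla R(z)=O(\|z\|^2)$ and $\nabla^2R(z)=O(\|z\|)$. Let $y_h$ be projected training, and put $s_h=h\eta Gq$. The recurrences give

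$$y_h=s_h+O(\eta\|n\|+\eta^2),\qquad y_H-\hat z_H=-\eta\Pi\sum_{h<H}\nabla R(y_h)+O(\eta^4).$$

In particular, $y_H-\hat z_H=O(\eta^3)$. Hence

$$\begin{aligned}
f(y_H)-f_a(\hat z_H)&=R(y_H)+\langle g_a,y_H-\hat z_H\rangle+O(\eta^4)\\
&=R(s_H)+\eta G\sum_{h<H}\langle q,\nabla R(s_h)\rangle+O(\eta^3\|n\|+\eta^4).
\end{aligned}$$

The explicit terms in the last line do not depend on $\Pi$, so they cancel in $W(f,\Pi)-W(f,I)$. Dividing by $W(f,I)=\eta HG^2(1+O(\eta))$ shows that (4) also holds for $\varphi=f$.

**Step 3: forecast error.** For either choice of $\varphi$,

$$y_h=h\eta G\Pi q-\binom h2\eta^2G\Pi H_a\Pi q+O(\eta^3).$$

The same formula with $\Pi=I$ describes $\Delta_h$. Therefore

$$E=\frac1H\sum_{h=1}^H\Bigl\|n-\frac{h-1}2\eta b\Bigr\|+O(\eta\|n\|+\eta^2).\tag{5}$$

**Step 4: upper bounds.** We may assume $\Gamma\ge0$. Then (4) forces $\|n\|=O(\eta)$, so the remainders in (4) and (5) are $O(\eta^3)$ and $O(\eta^2)$. Since $\|b\|\le\beta_a$, the upper bound in (a) follows.

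For (b), put $e=n-\frac{H-1}4\eta b$ and $c=\frac{3H-1}4$. The triangle inequality in (5) gives $\|e\|\le E+O(\eta^2)$, where $E=O(\eta)$. Also,

$$c^2-C_{2H}=\frac{(11H-7)(H-1)}{48}>0.$$

With $x=\eta\|b\|$, equation (4) gives

$$\Gamma\le C_{2H}x^2-(cx-\|e\|)^2+O(\eta^3)\le\frac{C_{2H}}{c^2-C_{2H}}\|e\|^2+O(\eta^3).$$

The last step maximizes over $x$. The coefficient equals $\kappa_H$.

**Step 5: attainment.** A line through $q-t\eta r+O(\eta^2)$ has $n=t\eta r+O(\eta^2)$ and $b=r+O(\eta)$. For this line,

$$\Gamma=\beta_0^2\eta^2\bigl[C_{2H}-(H-\tfrac12-t)^2\bigr]+O(\eta^3),\qquad
E=\frac{\beta_0\eta}H\sum_{h=1}^H\Bigl|t-\frac{h-1}2\Bigr|+O(\eta^2).$$

The past updates satisfy $u_{P+1-j}=\eta G(q+j\eta H_aq)+O(\eta^3)$. Thus the line in (a) has $t=H-\frac12$. Together with (1), this proves (a).

For (b), take $t=\frac{H-1}4+s$ with $s=(c^2-C_{2H})/c$. Since $H\ge2$, we have $s\ge\frac{H-1}4$, so $t\ge\frac{h-1}2$ for every $h\le H$. Consequently $E=s\beta_0\eta+O(\eta^2)$ and $\Gamma=\kappa_Hs^2\beta_0^2\eta^2+O(\eta^3)$. ∎

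The three lines in the table have $t=0$, $5.75$ and $23.5$. For K2, $n=b=0$.

### On a quadratic, a line is exactly optimal

**Theorem 2 (line optimality).** Assume the quadratic regime.

(a) If $\Pi g_a\ne0$, the line through the Restricted forecast $\hat z_{2H}$ achieves at least the decrease of $\Pi$ at horizon $H$. The improvement is strict unless $\Pi g_a$ is an eigenvector of $\Pi H_a\Pi$.

In particular, some line maximizes $\Gamma$ over all fixed spaces. If $\beta_a>0$, the line through $z_{2H}$ strictly outperforms LocalFull.

(b) Over all instances with $0\preceq\eta H_a\preceq I$ and all fixed spaces, the maximum of $1+\Gamma$ is

$$\rho_H=\max_{0\le x\le1}\Bigl(1-\frac{2H-1}{2H}x\Bigr)\psi(x).$$

Moreover,

$$\rho_1=\frac98,\qquad \lim_{H\to\infty}\rho_H=\max_{t>0}\frac{(1+t)(1-e^{-t})}t=1.2984\ldots$$

### Proof: the reciprocal filter is convex

**Lemma 1.** The function $F=1/\psi$ is strictly convex on $[0,\infty)$.

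*Proof.* We have $F''=(2\psi'^2-\psi\psi'')/\psi^3$, and

$$x^2(2\psi'^2-\psi\psi'')=\sum_sx^s\sum_{\substack{i+j=s\\0\le i,j<2H}}\Bigl(3ij-\frac{s(s-1)}2\Bigr).$$

The mean of $i(s-i)$ over $0\le i\le s$ is $s(s-1)/6$. The restriction $i,j<2H$ removes only the smallest of these products. Every inner sum is therefore nonnegative, so $F''\ge0$. Since $F$ is rational and not affine, $F''$ has finitely many zeros. ∎

*Proof of Theorem 2(a).* The operator $X_\Pi$ is positive semidefinite. Put

$$v=\psi(X_\Pi)\Pi g_a=-\hat z_{2H}/\eta,\qquad m=\langle g_a,v\rangle>0,\qquad x=\frac{\langle v,Xv\rangle}{\|v\|^2}.$$

By (2), $W(f_a,\Pi)=\eta m/2$. Since $v$ lies in the response space, Jensen's inequality in an eigenbasis of $X_\Pi$ gives

$$m=\langle v,F(X_\Pi)v\rangle\ge\|v\|^2F(x).$$

By (3), the line through $v$ has decrease

$$\frac\eta2\,\frac{m^2}{\|v\|^2F(x)}\ge\frac{\eta m}2 .$$

Equality requires $v$, and hence $\Pi g_a$, to be an eigenvector of $X_\Pi$.

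Spaces with $\Pi g_a=0$ have zero decrease, and a best line exists by compactness. Taking $\Pi=I$ proves the last claim. ∎

*Proof of Theorem 2(b).* By (a), it suffices to consider lines. We use the chord argument familiar from the Kantorovich inequality. For a unit vector $v$ with $x=\langle v,Xv\rangle$, equation (3) and Cauchy–Schwarz give

$$1+\Gamma=\frac{\langle g_a,v\rangle^2\,\psi(x)}{\langle g_a,\psi(X)g_a\rangle}\le\langle v,F(X)v\rangle\,\psi(x)\le\Bigl(1-\frac{2H-1}{2H}x\Bigr)\psi(x).$$

The last step uses convexity, $F(0)=1$ and $F(1)=1/(2H)$. Both inequalities are equalities for

$$X=\operatorname{diag}(1,0),\qquad v=(\sqrt x,\sqrt{1-x}),\qquad g_a=F(X)v.$$

For $H=1$, the maximum is at $x=1/2$. For the limit, substitute $x=1-t/(2H)$. The expression becomes

$$\frac{1+(1-\frac1{2H})t}{t}\Bigl[1-\Bigl(1-\frac t{2H}\Bigr)^{2H}\Bigr].$$

It converges to $(1+t)(1-e^{-t})/t$ uniformly for bounded $t$, and it never exceeds $1+1/t$. Hence the maxima converge. ∎

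### The gradient and leading historical spaces miss this gain

**Proposition 1.** In the quadratic regime, every Krylov space $\operatorname{span}\{g_a,\dots,H_a^{k-1}g_a\}$ has $\Gamma\le0$. If $L$ itself is quadratic, HistSVD1 also has $\Gamma\le0$.

*Proof.* The first claim is the classical Gauss quadrature bound. Apply Gram–Schmidt to $g_a,Xg_a,X^2g_a,\dots$. In the resulting basis, $X$ is tridiagonal with nonnegative entries. Restriction to a Krylov space keeps a leading principal block. This cannot increase the $(1,1)$ entry of any power, so (2) gives $\Gamma\le0$.

For the second claim, $u_j=X^{j-1}u_1$ and $-\eta g_a=X^Pu_1\ne0$. All entries of $U^\top U$ are therefore positive. By Perron's theorem, HistSVD1 is spanned by $v=p(X)u_1$, where $p$ has degree $P-1$ and positive coefficients.

Now $g_a$ is parallel to $X^Pp(X)^{-1}v$, and $x^{2P}/p(x)^2$ is increasing on $[0,\infty)$. Reweighting a distribution by an increasing function cannot lower its mean. Thus the Rayleigh quotient of $X$ at $v$ is at most that at $g_a$. By (3), HistSVD1 has no larger decrease than K1. ∎

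### On convex losses, no sequence of spaces exceeds 4/3

We now allow any steps of the form

$$y_{h+1}=y_h-\eta d_h,\qquad y_0=0,\qquad \langle\nabla f(y_h),d_h\rangle\ge\|d_h\|^2.\tag{6}$$

This includes $d_h=B_h\nabla f(y_h)$ for any symmetric $0\preceq B_h\preceq I$. It therefore covers changing subspaces, coordinate masks and gradient clipping. The choices may use complete knowledge of the loss.

**Theorem 3 (sharp convex limit).** In the convex regime, every run (6) satisfies

$$-f(\Delta_N)\ge\Bigl(1-\frac H{4N}\Bigr)\bigl(-f(y_H)\bigr)\qquad\text{for all integers }N\ge H\ge1 .$$

At matched horizons, this reads

$$-f(y_H)\le\tfrac43\bigl(-f(\Delta_H)\bigr).$$

At every fixed ratio $N/H\ge1$, the factor is asymptotically sharp as $H\to\infty$. This is so even in dimension two, for projected training on the fixed line K1 = HistSVD1.

We prove the inequality here and its sharpness in Part 04.

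### Proof: one auxiliary point controls both runs

Replace $f$ by $\eta f$ and $d_h$ by $\eta d_h$. We may then assume that $\eta=1$ and that $\nabla f$ is $1$-Lipschitz. Such a convex function satisfies (Nesterov 2004, Theorem 2.1.5)

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2.\tag{7}$$

Define the Moreau envelopes

$$\operatorname{env}_\tau(x)=\min_p\Bigl\{f(p)+\frac{\|x-p\|^2}{2\tau}\Bigr\},\qquad \operatorname{env}_0=f.$$

The minimizer $p$ satisfies $x=p+\tau\nabla f(p)$, so $\operatorname{env}_\tau(x)=f(p)+\frac\tau2\|\nabla f(p)\|^2$. For $\tau=0$, take $p=x$.

**Lemma 2.** Let $g=\nabla f(x)$ and $\tau\ge0$. Let $p$ be the minimizer defining $\operatorname{env}_\tau(x-g)$, and put $w=\nabla f(p)$. Then

$$\langle g-w,w\rangle\ge0,\qquad \operatorname{env}_\tau(x-g)\le\operatorname{env}_{\tau+2}(x).$$

*Proof.* We have $x-p=g+\tau w$. Adding (7) for $(x,p)$ and $(p,x)$ gives

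$$\langle g-w,g+\tau w\rangle\ge\|g-w\|^2,$$

which is $(1+\tau)\langle g-w,w\rangle\ge0$. Next, bound $f$ below by its tangent plane at $p$ and minimize:

$$\operatorname{env}_{\tau+2}(x)\ge f(p)+\langle w,x-p\rangle-\frac{\tau+2}2\|w\|^2=\operatorname{env}_\tau(x-g)+\langle g-w,w\rangle.\qquad∎$$

**Step 1: the full run.** Iterating Lemma 2 gives $f(\Delta_N)\le\operatorname{env}_{2N-2}(\Delta_1)$. Let $p$ be the minimizer defining the right side, and set

$$g=\nabla f(0),\qquad w=\nabla f(p),\qquad \delta=g-w,\qquad B=\langle w,p\rangle-f(p).$$

Then $p=-g-(2N-2)w$, and Lemma 2 gives $\langle\delta,w\rangle\ge0$. Moreover,

$$-f(\Delta_N)\ge-f(p)-(N-1)\|w\|^2=B+N\|w\|^2+\langle\delta,w\rangle.\tag{8}$$

By (7) with $x=p$, every point $y$ satisfies

$$B\ge\langle w,y\rangle-f(y)+\tfrac12\|\nabla f(y)-w\|^2.\tag{9}$$

**Step 2: the last restricted point.** Put $S=\sum_{h<H}d_h=-y_H$. Taking $y=y_H$ in (9) gives

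$$B\ge-f(y_H)-\langle w,S\rangle.\tag{10}$$

**Step 3: the preceding restricted points.** Introduce the nonnegative quadratic form

$$J(d,e)=\|d\|^2-\langle d,e\rangle+\tfrac12\|e\|^2=\tfrac12\|d\|^2+\tfrac12\|d-e\|^2.$$

Put $\delta_h=\nabla f(y_h)-\nabla f(y_{h+1})$ for $h\le H-2$, and $\delta_{H-1}=\nabla f(y_{H-1})-w$. These vectors sum to $\delta$.

For $h\le H-2$, inequalities (7) and (6) give

$$f(y_h)-f(y_{h+1})\ge\langle\nabla f(y_{h+1}),d_h\rangle+\tfrac12\|\delta_h\|^2\ge J(d_h,\delta_h).$$

Likewise, (6) gives

$$\langle w,d_{H-1}\rangle+\tfrac12\|\delta_{H-1}\|^2\ge J(d_{H-1},\delta_{H-1}).$$

Now take $y=y_{H-1}=d_{H-1}-S$ in (9), and use $f(0)=0$. Since $J$ is convex and homogeneous of degree two,

$$B\ge\sum_{h<H}J(d_h,\delta_h)-\langle w,S\rangle\ge\frac{J(S,\delta)}H-\langle w,S\rangle.\tag{11}$$

**Step 4: combination.** Give (10) the weight $1-\frac H{4N}$ and (11) the weight $\frac H{4N}$. Substituting in (8) yields

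$$\begin{aligned}
-f(\Delta_N)+\Bigl(1-\frac H{4N}\Bigr)f(y_H)
&\ge\frac{J(S,\delta)}{4N}-\langle w,S\rangle+N\|w\|^2+\langle\delta,w\rangle\\
&=\frac{J(S-2Nw,\delta)}{4N}+\frac12\langle\delta,w\rangle\ \ge\ 0 .
\end{aligned}$$

This proves the inequality in Theorem 3. ∎

## 04 Extremal Examples

Both examples use $\eta=\Lambda=1$ and two coordinates $(x,y)$.

### The leading historical line approaches the convex limit

**Construction.** Fix $\nu=N/H\ge1$ and let $H$ be large. Put

$$a=2\nu-1,\qquad K=H^{1/3},\qquad b=\sqrt{aK},\qquad s=b/K,\qquad Y=s(3K+2\nu H).$$

Then $sb=a$ and $s^2=a/K$. Choose $C^\infty$ functions $\chi$ and $\omega$ that vanish at $0$, have second derivatives in $[0,1]$, and satisfy

$$\chi'=\begin{cases}-K,&x\le1,\\-1,&x\ge2K,\end{cases}\qquad\qquad
\omega'=\begin{cases}-b,&y\le Y,\\0,&y\ge Y+2b.\end{cases}$$

Each transition interval is longer than the required change of slope, so such functions exist. The loss $f(x,y)=\chi(x)+\omega(y)$ is convex with $1$-Lipschitz gradient.

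**History.** Start at $-P(K,b)$. All $P$ updates equal $(K,b)$, and the anchor is the origin. Thus $M=0$, and both K1 and HistSVD1 are the line $y=sx$.

**Projected training.** While $sx_h\le Y$, the first coordinate obeys

$$x_{h+1}-x_h=\frac{a-\chi'(x_h)}{1+s^2}.$$

This increment lies in $[2\nu/(1+s^2),K]$, and it is at most $2\nu$ once $x_h\ge2K$. Induction gives $x_h\le3K+2\nu h$, so the formula applies throughout the window. On this part of the line, $-f(x,sx)\ge(1+a)x=2\nu x$. The restricted decrease is therefore at least

$$\frac{4\nu^2H}{1+a/K}.$$

**TRUE.** The first coordinate advances by at most $K$ per step before reaching $2K$, and by $1$ afterwards. Hence $x_N\le3K+N$ and $-\chi(x_N)\le2K^2+3K+N$. The second coordinate contributes at most $b(Y+2b)=2a\nu H+5aK$. Therefore

$$-f(\Delta_N)\le(4\nu^2-\nu)H+O(K^2).$$

The ratio of full to restricted decrease is at most

$$1-\frac1{4\nu}+O(H^{-1/3}).$$

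This completes the proof of Theorem 3. ∎

The second coordinate offers a limited amount of decrease. TRUE uses it up early and then proceeds at unit speed. The restricted run spreads it over the whole window, which sustains a higher speed in the first coordinate.

### Moving lines approach 4/3 even on quadratics

**Proposition 2.** For every $H\ge4$, there are a convex quadratic in the plane and a sequence of lines whose decrease ratio is at least $4H/(3H+4\sqrt H)$.

*Proof.* Let $f(x,y)=-x-Ay+y^2/2$ with $A=(4H+8\sqrt H)^{1/2}$. TRUE has decrease $H+A^2/2=3H+4\sqrt H$.

At a point with $\gamma=A-y\ge\sqrt8$, let $t$ be the smaller root of $\gamma t-t^2=2$. Then $0<t\le\gamma/2$ and $t\le4/\gamma$. The step $(2,t)$ is the orthogonal projection of $-\nabla f=(1,\gamma)$ onto the line through $(2,t)$, because $2+\gamma t=4+t^2$.

This step lowers $f$ by $4+t^2/2$ and lowers $\gamma^2$ by $4+t^2$. Induction gives

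$$\gamma_h^2\ge A^2-h\bigl(4+4/\sqrt H\bigr)\ge4\sqrt H\ge8\qquad(0\le h\le H).$$

All $H$ steps are thus defined, and their total decrease is at least $4H$. ∎

On convex quadratics, the long-horizon limit is therefore $1.2984\ldots$ for a fixed space and $4/3$ for changing spaces.

## 05 Concluding Remarks

**Historical energy.** In the local regime, $M$ determines the leading term of the best gain. Over long windows on general convex losses, $M=0$ is compatible with a gain arbitrarily close to $1/3$.

**Local prediction.** The advantage of planes over lines in forecasting does not carry over to loss decrease. In the local regime, the best gain is obtained to leading order by a line that overshoots the turn.

**Practical utility.** The bound $4/3$ concerns the decrease from the anchor. It does not compare remaining optimality gaps, computational costs or test losses, and it does not cover momentum or AdamW.

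Neither convexity nor a step restriction can simply be dropped, as (3) shows.

- For the nonconvex instance $X=\operatorname{diag}(0,2)$, $g_a=(1,0)$, the line through $(1,\sqrt3)$ has ratio $\psi(3/2)/4$, which is unbounded in $H$.
- For $H=1$, $X=\operatorname{diag}(1,-1+\varepsilon)$ and $g_a=(0,1)$, the line through $(1,1)$ has ratio at least $1/(2\varepsilon)$. Here $\eta\Lambda=2-\varepsilon$.

Two questions remain open: the exact convex constant at each finite horizon, and whether Proposition 1 extends to historical SVD spaces of every rank.
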